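# A short proof of consistency in the functional convolution model

Claude

*Autonomous unpublished manuscript*

**Résumé.** Manrique, Crambes et Hilgert ont énoncé la convergence en probabilité d'un estimateur ridge du noyau dans le modèle fonctionnel de convolution. Cette note en donne une preuve courte, par un calcul exact du risque et par convergence dominée. Sous leurs hypothèses de causalité, d'indépendance, de moments et de support, la convergence a lieu en moyenne quadratique dès que $\inf_n\lambda_n>0$ et $\lambda_n/n\to0$.

**Mots-clés.** Déconvolution; Régression ridge; Causalité.

**Abstract.** Manrique, Crambes and Hilgert stated that a ridge estimator of the kernel in the functional convolution model is $L^2$-consistent in probability. This note gives a short proof: compute the risk exactly and apply dominated convergence. One classical lemma on the zeros of Fourier transforms is needed, and it is proved as well. Under their causality, independence, moment and support hypotheses, the argument gives convergence in mean square whenever the regularization parameters satisfy $\inf_n\lambda_n>0$ and $\lambda_n/n\to0$. Their condition $\sqrt n/\lambda_n\to0$ is not required.

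**Keywords.** Deconvolution; Ridge regression; Causality.

## 1 Introduction

In the Functional Convolution Model (FCVM), an output curve is a noisy linear filter of the past of an input curve:

$$Y(t)=\int_0^t\theta(s)X(t-s)\,ds+\epsilon(t),\qquad t\ge0. \tag{1}$$

Taking Fourier transforms gives a Functional Concurrent Model (FCCM), that is, one scalar regression at each frequency:

$$\mathcal Y(\xi)=\beta(\xi)\mathcal X(\xi)+\varepsilon(\xi). \tag{2}$$

Manrique, Crambes and Hilgert [MCH] estimate $\beta$ by ridge regression and transform back. Their Theorem 1 asserts that this procedure is consistent in probability.

The note [MCH] does not include the proof. The closest detailed work is the thesis of Manrique [2016] and the article of Manrique et al. [2018] on the concurrent model. As I recall the argument there (I have not rechecked the text), it bounds the noise term by $O_P(\sqrt n/\lambda_n)$. It then treats the bias through a law of large numbers in a Banach space of continuous functions, together with a construction of sets on which the shrinkage factor is uniformly small.

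The proof below needs neither uniform convergence nor these auxiliary sets, and its only probabilistic limit theorem is the law of large numbers for real variables. The point is to keep the random denominator when computing the variance. Bias and variance then have a common integrable bound, so the limit can be taken one frequency at a time. This also gives convergence in mean square, for a wider range of $\lambda_n$.

The ingredients are classical. The conditional bias–variance formula is that of Hoerl and Kennard [1970]. Dominated convergence is the usual way to treat a regularization bias (see Engl et al. [1996]), and Johannes [2016, Proposition 3.1] uses it frequency by frequency for a thresholded estimator with random denominators. Lemma 2 is a case of the boundary uniqueness theorem of F. and M. Riesz, with its textbook proof (see Rudin [1987, Ch. 15]).

## 2 Model and Estimator

### 2.1 Notations

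Write $L^r=L^r(\mathbb R,\mathbb C)$ and $\mathcal Ff(\xi)=\int f(t)e^{-2\pi it\xi}dt$. By Plancherel's theorem, $\mathcal F$ extends to a unitary map of $L^2$. The transforms of $\theta,X,Y,\epsilon$ are $\beta,\mathcal X,\mathcal Y,\varepsilon$, and a finite Borel version of $\beta$ is fixed. A star denotes complex conjugation, and $supp(g)=\{g\ne0\}$. A function is *causal* if it vanishes on $(-\infty,0)$.

### 2.2 General Hypotheses of the FCVM

The standing hypotheses are those of [MCH].

*(HA1)* The random functions $X$ and $\epsilon$ take values in $L^1\cap L^2$ and are independent, centered and causal.

*(HA2)* The kernel $\theta$ is causal and belongs to $L^2$.

*(HA3)* The $L^1$ and $L^2$ norms of $X$ and $\epsilon$ have finite second moments.

By causality, the integral in (1) is the convolution on $\mathbb R$ of $\theta\in L^2$ with $X\in L^1$, so (2) holds in $L^2$. The processes $\mathcal X$ and $\varepsilon$ are continuous in $\xi$, hence jointly measurable. Since $f\mapsto\mathcal Ff(\xi)$ is a bounded linear form on $L^1$, each $\varepsilon(\xi)$ is centered, and

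$$m(\xi):=\mathbb E|\mathcal X(\xi)|^2,\qquad \sigma^2(\xi):=\mathbb E|\varepsilon(\xi)|^2$$

are finite. Moreover $\int\sigma^2=\mathbb E\|\epsilon\|_{L^2}^2<\infty$.

### 2.3 Functional Fourier Deconvolution Estimator (FFDE)

For i.i.d. copies $(X_i,Y_i)_{i\geq 1}$ of $(X,Y)$ and deterministic $\lambda_n>0$, the Functional Ridge Regression Estimator (FRRE) and the FFDE of [MCH] are

$$\hat\beta_n=\frac{\sum_{i=1}^n\mathcal Y_i\mathcal X_i^*}{S_n+\lambda_n},\qquad \hat\theta_n=\mathcal F^{-1}\hat\beta_n,\qquad\text{where } S_n=\sum_{i=1}^n|\mathcal X_i|^2. \tag{3}$$

Here $\hat\beta_n\in L^2$, because each $\mathcal Y_i$ is in $L^2$ and each $\mathcal X_i$ is bounded.

## 3 Consistency of the FRRE and the FFDE

**Theorem 1.** *Assume (HA1)–(HA3) and*

*(A1)* $\ \overline{supp(|\beta|)}\subseteq\overline{supp(\mathbb E|\mathcal X|)}$,

*(A2′)* $\ c:=\inf_n\lambda_n>0$ *and* $\lambda_n/n\to0$.

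*Then*

$$\mathbb E\|\hat\theta_n-\theta\|_{L^2}^2=\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2\longrightarrow0 .$$

*In particular, $\|\hat\theta_n-\theta\|_{L^2}=\|\hat\beta_n-\beta\|_{L^2}\to0$ in probability.*

**Hypothesis** *(A1)* is used only to ensure that $\beta=0$ if $X=0$ almost surely, so the choice of a version of $\beta$ is immaterial. **Hypothesis** *(A2′)* follows from hypothesis (A2) of [MCH], namely $\lambda_n/n\to0$ and $\sqrt n/\lambda_n\to0$. Thus Theorem 1 contains their theorem.

The lemma below rests on the following immediate consequence of Jensen's formula (Rudin [1987, Theorem 15.18]). If $G$ is holomorphic in the open unit disc and $az^k$ is the first nonzero term of its Taylor series, then

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(re^{iu})|\,du\ \ge\ \log(|a|r^k),\qquad 0<r<1. \tag{4}$$

**Lemma 2.** *If $f\in L^1\cap L^2$ is causal and nonzero, then $\mathcal Ff\neq0$ almost everywhere.*

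*Proof.* Normalize $\|f\|_{L^1}=1$. For $|z|\le1$, $z\ne-1$, put

$$G(z)=\int_0^\infty f(t)\exp\Big(-2\pi t\,\frac{1-z}{1+z}\Big)\,dt .$$

Since $\operatorname{Re}\frac{1-z}{1+z}=\frac{1-|z|^2}{|1+z|^2}$, the function $G$ is continuous, satisfies $|G|\le1$, and is holomorphic for $|z|<1$. Its boundary values are $G(e^{iu})=\mathcal Ff(-\tan\frac u2)$ for $|u|<\pi$. So $G$ is not identically zero in the open disc, and (4) applies. As $-\log|G|\ge0$, Fatou's lemma with $r\uparrow1$ gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}-\log|G(e^{iu})|\,du\ \le\ -\log|a|<\infty .$$

Hence $G(e^{iu})\ne0$ for almost every $u$. The lemma follows, because $u\mapsto-\tan\frac u2$ is a diffeomorphism of $(-\pi,\pi)$ onto $\mathbb R$. ∎

*Proof of Theorem 1.* By Plancherel's theorem and Markov's inequality, it suffices to show that $\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2\to0$.

*Step 1: the risk.* By (2) and (3),

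$$\hat\beta_n-\beta=\frac{\sum_{i=1}^n\varepsilon_i\mathcal X_i^*-\lambda_n\beta}{S_n+\lambda_n}.$$

Given $X_1,\dots,X_n$, the variables $\varepsilon_i(\xi)$ are independent and centered, with variance $\sigma^2(\xi)$. The cross terms therefore vanish, and Tonelli's theorem gives

$$\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2=\int_{\mathbb R}\mathbb E\,Q_n(\xi)\,d\xi,\qquad Q_n:=\frac{\lambda_n^2|\beta|^2+\sigma^2S_n}{(S_n+\lambda_n)^2}\ \le\ |\beta|^2+\frac{\sigma^2}{c}. \tag{5}$$

The last bound is deterministic, integrable and independent of $n$.

*Step 2: its limit.* Let $N=\{\xi:m(\xi)=0\}$ and fix $\xi$. If $\xi\in N$, then almost surely $S_n=0$ and $Q_n=|\beta|^2$. If $\xi\notin N$, the law of large numbers gives $S_n/n\to m(\xi)>0$ almost surely. Then $S_n\to\infty$ and $\lambda_n/S_n\to0$, so $Q_n\to0$. Dominated convergence in (5), first for the expectation and then for the integral, yields

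$$\lim_{n\to\infty}\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2=\int_N|\beta|^2. \tag{6}$$

*Step 3: the limit is zero.* This is clear if $N$ is a null set, so suppose that it has positive measure. Since $\mathbb E\int_N|\mathcal X|^2=\int_Nm=0$, almost surely $\mathcal X$ vanishes almost everywhere on $N$. By Lemma 2, $X=0$ almost surely, and (A1) gives $\beta=0$. ∎

## 4 An Example

Hypothesis (A1) only compares closures, and the boundary of an open set can have positive measure. The following example shows that causality of $X$, which enters through Lemma 2, is really needed.

Let $K\subset\mathbb R$ be a compact nowhere dense set of positive measure. Put $\varphi(\xi)=\operatorname{dist}(\xi,K)\,e^{-\xi^2}$ and $f=\mathcal F^{-1}\varphi$. Both $\varphi$ and its weak derivative are in $L^2$. Hence $(1+|t|)f\in L^2$, and $f\in L^1\cap L^2$ by the Cauchy–Schwarz inequality.

Take $X=\pm f$ with equal probabilities, $\epsilon=0$ and $\theta(t)=e^{-t}\mathbf 1_{t\ge0}$. Let $Y$ be the convolution of $\theta$ and $X$ on the whole line, so that (2) holds. Hypotheses (HA1)–(HA3) are satisfied, except for the causality of $X$. Hypothesis (A1) holds because $supp(\mathbb E|\mathcal X|)=\mathbb R\setminus K$ is dense. Yet $\hat\beta_n=0$ on $K$, so for every $n$ and every $\lambda_n>0$,

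$$\|\hat\beta_n-\beta\|_{L^2}^2\ \ge\ \int_K\frac{d\xi}{1+4\pi^2\xi^2}>0 .$$

For a noncausal input satisfying the other standing hypotheses, Steps 1 and 2 remain valid in model (2). By (6), mean square consistency under (A2′) then holds exactly when $\beta=0$ almost everywhere on $N$.

## 5 Conclusions

The consistency theorem of [MCH] follows from the risk identity (5), the scalar law of large numbers, and the fact that the Fourier transform of a nonzero causal input vanishes only on a null set. Under (HA1)–(HA3) and (A1), the convergence holds in mean square for every deterministic sequence $\lambda_n=o(n)$ that is bounded away from zero, including a constant one.

## References

Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer, Dordrecht.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12, 55–67.

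Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

Manrique, T. (2016). *Functional Linear Regression Models. Application to High-throughput Plant Phenotyping Functional Data*. PhD thesis, Université de Montpellier, HAL tel-01809004.

[MCH] Manrique, T., Crambes, C. and Hilgert, N. Estimation in functional convolution model. Conference paper. See also the communication of the same title, ISNPS Meeting, Graz, 2015, HAL hal-02739635.

Manrique, T., Crambes, C. and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics*, 12(1), 985–1018.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill, New York.
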